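# Large-Update Kernel Methods with an $O(\sqrt\nu\log\frac{\nu}{\varepsilon})$ Iteration Bound over General Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend large-update interior-point methods based on kernel functions from semidefinite optimization to every regular convex cone with a logarithmically homogeneous self-concordant barrier of parameter $\nu$. The extension rests on a parameterized logarithmic kernel whose proximity function can be defined without eigenvalues.

Suppose that a strictly feasible, suitably centered starting point is given and that the update parameter $\theta$ is bounded away from $1$. With kernel parameter $\sqrt\nu$ and a threshold $\tau\ge\nu$ of order $\nu$, the method solves $O(\sqrt\nu\log\frac{\nu}{\varepsilon})$ Newton systems. For constant $\theta$, the same bound holds with threshold $1$ if the kernel parameter is decreased during recentering. For semidefinite optimization this removes the factor $q(\log\sqrt n)^{\frac{q+1}{q}}$ from the large-update bound of Derbal and Kebbiche.

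We also give a variant that does not use the conjugate barrier, and an extension to Cartesian $P_*(\kappa)$ complementarity problems over products of such cones.

**Keywords** kernel function; large-update method; nonsymmetric cone; semidefinite optimization; complexity bound

**MR Subject Classification** 90C22; 90C25; 90C51

## 1 Introduction

Primal-dual interior-point methods (IPMs) solve linear optimization (LO), semidefinite optimization (SDO) and more general conic problems by following a central path. An outer iteration multiplies the barrier parameter by $1-\theta$, and inner iterations then restore proximity to the path. With the logarithmic barrier, the standard bound for SDO of order $n$ is $O(\sqrt n\log\frac n\varepsilon)$ for small updates, $\theta=\Theta(1/\sqrt n)$. For large updates, $\theta=\Theta(1)$, it is $O(n\log\frac n\varepsilon)$.

Kernel functions were introduced to reduce this gap. Peng, Roos and Terlaky [12] reached $O(\sqrt n\log n\log\frac n\varepsilon)$ with self-regular kernels, and wider classes of kernels were treated in [2, 6]. Derbal and Kebbiche [5] considered
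$$\frac{t^2-1-\log t}{2}+\frac{e^{t^{-q}-1}-1}{2q},\qquad q\ge1,$$
and proved the large-update bound $O(q\sqrt n(\log\sqrt n)^{\frac{q+1}{q}}\log\frac n\varepsilon)$ for SDO. To our knowledge, the bound of [12] is the best published one for this type of algorithm. By a different scheme, Ai and Zhang [1] and Li and Terlaky [7] obtained the factor $\sqrt n$ in wide neighborhoods for monotone complementarity problems and for SDO, respectively.

The kernel approach uses the Nesterov–Todd (NT) scaling and the eigenvalues of the scaled iterate. These exist on symmetric cones [14], but the construction does not apply to the exponential, power or sum-of-squares cones. For a general cone with barrier parameter $\nu$, the classical large-update barrier method has the bound $O(\nu\log\frac\nu\varepsilon)$ [11]. The factor $\sqrt\nu$ is attained by potential reduction and by methods that keep the classical proximity measures bounded; see [4, 8, 9, 13, 16]. We are not aware of a large-update kernel method for general cones.

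**Table 1.** Large-update bounds, with the logarithmic accuracy factor omitted

| Proximity function | Cone | Bound | Ref. |
|---|---|---|---|
| logarithmic barrier | general | $O(\nu)$ | [11] |
| self-regular kernel | semidefinite | $O(\sqrt n\log n)$ | [12] |
| kernel of Derbal and Kebbiche | semidefinite | $O(q\sqrt n(\log\sqrt n)^{\frac{q+1}{q}})$ | [5] |
| kernel (1) with $\omega=\sqrt\nu$ | general | $O(\sqrt\nu)$ | Theorem 3.6 |

We work with the family of kernel functions defined, for $\omega\ge1$, by
$$\psi_\omega(1)=0,\qquad \psi_\omega'(t)=\min\Big\{t,\ \omega\Big(t-\frac1t\Big)\Big\},\qquad t>0. \tag{1}$$
The choice $\omega=1$ gives the classical logarithmic kernel. We show that the proximity function of $\psi_\omega$ is a minimum over the ways of splitting the dual slack into two parts. This description makes sense on every cone, and the algorithm can carry a splitting along without ever computing the minimum.

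Our main result is the bound $O(\sqrt\nu\log\frac\nu\varepsilon)$, from a suitably centered feasible start, for $\omega=\sqrt\nu$, threshold $\tau=\nu$ and every $\theta$ bounded away from $1$. It improves the large-update result of [5] both in the bound and in the class of problems. It matches the small-update bound and does not go below it. On the semidefinite cone our scaling generally differs from the NT scaling.

Several ideas come from earlier work. Ai and Zhang [1] treat small and large complementarity products with weights whose ratio is of order $\sqrt n$. Scaling operators defined by secant equations are due to Tunçel [13]; see also [3, 8]. The alternative between a primal and a dual step in Section 4.1 follows Ye [15]. What we add is the splitting form of the proximity function, the associated direction, and their analysis for arbitrary self-concordant barriers.

Section 2 introduces the problem, the algorithm and the kernel function. Section 3 contains the complexity analysis, Section 4 gives two extensions, and Section 5 concludes.

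Throughout, $\langle\cdot,\cdot\rangle$ is the inner product of a Euclidean space, $\preceq$ is the semidefinite order on self-adjoint operators, and $E$ is the identity matrix. Arithmetic is exact, and the constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 The Conic Problem

Let $K$ be a regular cone, that is, closed, convex, pointed and with nonempty interior. Let $K^*$ be its dual cone and $A$ a surjective linear map. We consider
$$\min\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\qquad \max\{b^Ty:\ A^*y+s=c,\ s\in K^*\}.$$
A feasible pair $(x,s)$ has duality gap $\langle x,s\rangle$. It is *strictly feasible* if $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$.

Let $F$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu\ge1$, so that $F(\lambda x)=F(x)-\nu\log\lambda$. Put
$$F_*(z)=\sup_x\{-\langle x,z\rangle-F(x)\},\qquad \|h\|_x^2=\langle F''(x)h,h\rangle,\qquad \|h\|_{*z}^2=\langle F_*''(z)h,h\rangle .$$
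SDO is the case $K=S^n_+$, $F(X)=-\log\det X$, $\nu=n$.

We use the following standard facts; see [11, Chapter 2] and [10, Section 4.1].

**(B1)** $F_*$ is a barrier of the same kind for $K^*$, with parameter $\nu$. The map $-F'$ is a bijection from $\operatorname{int}K$ onto $\operatorname{int}K^*$, with inverse $-F_*'$. If $z=-F'(w)$, then $F_*''(z)=F''(w)^{-1}$, $\langle w,z\rangle=\nu$ and $F(w)+F_*(z)=-\nu$.

**(B2)** If $r=\|h\|_x<1$, then $x+h\in\operatorname{int}K$, $F''(x+h)\succeq(1-r)^2F''(x)$, and
$$F(x+h)-F(x)-\langle F'(x),h\rangle\le-r-\log(1-r).$$
The right-hand side is at most $r^2$ when $r\le\frac12$.

**(B3)** If $x$ and $x+h$ lie in $\operatorname{int}K$ and $r=\|h\|_x$, then
$$F(x+h)-F(x)-\langle F'(x),h\rangle\ge r-\log(1+r),\qquad \langle F'(x+h)-F'(x),h\rangle\ge\frac{r^2}{1+r}.$$

By (B1), facts (B2) and (B3) also hold for $F_*$.

The $\mu$-center is the strictly feasible pair with $s=-\mu F'(x)$. The classical proximity measure is $\Phi(x,s/\mu)$, where
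$$\Phi(x,z)=\langle x,z\rangle+F(x)+F_*(z)\ge0 .$$
Equality holds exactly when $z=-F'(x)$.

### 2.1 Proximity Function and Search Directions

**Definition 2.1.** Let $(x,s)$ be strictly feasible and $\mu>0$. A *splitting* is a representation
$$s/\mu=z+u,\qquad z\in\operatorname{int}K^*,\quad u\in K^* .$$
Its *proximity value* is
$$\Psi_\omega=\Psi_\omega(x,z,u)=\langle x,u\rangle+\omega\,\Phi(x,z). \tag{2}$$

The part $z$ is penalized heavily for being off center, while the surplus $u$ is charged only its contribution to the gap. The value $\Psi_\omega$ is nonnegative. It vanishes exactly when $u=0$ and $(x,s)$ is the $\mu$-center.

For a given splitting, put
$$w=-F_*'(z),\qquad k=x-w,\qquad p=z+F'(x)=F'(x)-F'(w),$$
$$d=\langle p,k\rangle,\qquad U=\langle x,u\rangle,\qquad \chi=30(1+d),\qquad \delta=\sqrt{U+\omega^2d}.$$
By (B1), $\Phi(x,z)=F(x)-F(w)-\langle F'(w),k\rangle$. Convexity therefore gives
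$$0\le\Phi(x,z)\le d. \tag{3}$$

**Definition 2.2.** A pair $(H,G)$ of self-adjoint operators is an *admissible scaling* if
$$Hk=p,\qquad \chi^{-1}F''(x)\preceq H\preceq\chi F''(w), \tag{4}$$
$$Gx=u,\qquad G\succeq0,\qquad G(K)\subseteq K^*. \tag{5}$$

Lemma 3.2 gives an explicit admissible scaling for every splitting. The search direction is the solution of
$$A\Delta x=0,\qquad A^*\Delta y+\Delta s=0,\qquad (H+G)\Delta x+\Delta s/\mu=-(u+\omega p). \tag{6}$$
It is unique because $H+G$ is positive definite. The last right-hand side is $-\nabla_x\Psi_\omega$.

We divide $\Delta s/\mu=\Delta z+\Delta u$ between the two parts of the splitting by
$$\Delta z=-H(\Delta x+\omega k),\qquad \Delta u=-G(\Delta x+x). \tag{7}$$
The *default step* replaces $(x,y,z,u)$ by $(x,y,z,u)+\tilde\alpha(\Delta x,\Delta y,\Delta z,\Delta u)$, where
$$\tilde\alpha=\frac{1}{4(\chi\omega+\sqrt\chi\,\delta)}. \tag{8}$$

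### 2.2 Generic Primal-Dual Algorithm

```
Algorithm 1
Input:  ω ≥ 1; a threshold τ ≥ ω²; θ in (0,1); ε > 0;
        a strictly feasible pair, μ = μ⁰, and a splitting with Ψ_ω ≤ τ.
while <x,s> > ε do                                   (outer iteration)
    μ := (1−θ)μ;   u := (u + θz)/(1−θ);
    while Ψ_ω > τ do                                 (inner iteration)
        choose an admissible scaling and solve (6);
        move along (Δx,Δy,Δs) to a strictly feasible pair, and choose
        a splitting whose value Ψ_ω is at most that of the default step;
    end
end
```

The update of $u$ preserves the identity $s/\mu=z+u$. The inner iteration allows the default step, any better step found by line search, and any improvement of the splitting. With the default choices, it solves one linear system and evaluates $F,F',F'',F_*$ and $F_*'$ a bounded number of times.

As in [5], one may start at the $1$-center. There $z=s$, $u=0$ and $\Psi_\omega=0$.

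### 2.3 The Kernel Function

We now show that (2) extends the proximity function of the kernel (1). For SDO, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $XS/\mu$. The numbers $v_i=\sqrt{\lambda_i}$ are the eigenvalues of the usual scaled matrix $V$.

**Proposition 2.3.** *For SDO, the minimum of $\Psi_\omega$ over all splittings is $2\sum_{i=1}^n\psi_\omega(v_i)$.*

*Proof.* The value (2) is invariant under simultaneous congruence of the primal and dual variables. We may thus assume $X=E$ and $S/\mu=\operatorname{diag}(\lambda)$. Replacing $z$ and $u$ by their diagonal parts gives another splitting, and by Hadamard's inequality this does not increase $\Psi_\omega$. The minimum is therefore $\sum_i\varphi(\lambda_i)$, where
$$\varphi(\lambda)=\min_{0<\zeta\le\lambda}\{\lambda-\zeta+\omega(\zeta-1-\log\zeta)\}.$$
The minimizer is $\zeta=\min\{\lambda,\frac{\omega}{\omega-1}\}$, read as $\zeta=\lambda$ when $\omega=1$. Hence $\varphi(1)=0$ and $\varphi'(\lambda)=\min\{1,\omega(1-1/\lambda)\}$. Comparison with (1) gives $\varphi(t^2)=2\psi_\omega(t)$. □

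The direction also has the familiar form. Keep the normalization of the proof, and take the optimal splitting $z=\operatorname{diag}(\zeta_i)$, $u=\operatorname{diag}(u_i)$. Let $H$ and $G$ multiply the $(i,j)$ entry of a matrix by $\sqrt{\zeta_i\zeta_j}$ and $\sqrt{u_iu_j}$, respectively. This scaling is admissible, because $d=\sum_i(\zeta_i+\zeta_i^{-1}-2)$ implies $\zeta_i^{-1}\le d+2\le\chi$.

Put $T=H+G$, $D_X=T^{1/2}\Delta X$ and $D_S=T^{-1/2}\Delta S/\mu$. Since $u_i+\omega(\zeta_i-1)=v_i\psi_\omega'(v_i)$, the last equation of (6) becomes
$$D_X+D_S=-\psi_\omega'(V),\qquad V=\operatorname{diag}(v_i).$$
The operator $T$ agrees with the NT scaling on diagonal entries. For LO, this choice gives exactly the usual kernel direction.

### 2.4 Properties of $\Psi_\omega$

**Lemma 2.4.** *Every splitting has the following properties.*

*(a) $\Phi(x,s/\mu)\le\Psi_1\le\Psi_\omega$.*

*(b) $\langle x,s\rangle\le2\mu(\nu+\Psi_\omega)$.*

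*(c) The update of $\mu$ and $u$ in Algorithm 1 increases $\Psi_\omega$ by exactly $\frac{\theta}{1-\theta}\langle x,s\rangle/\mu$, where $\mu$ is the value before the update.*

*Proof.* (a) Since $-F_*'$ takes values in $K$, we have $F_*(z+u)\le F_*(z)$. Hence $\Phi(x,z+u)\le\Phi(x,z)+U$.

(b) Homogeneity gives
$$0\le\Phi(x,z/2)=\Phi(x,z)-\tfrac12\langle x,z\rangle+\nu\log2 .$$
Thus $\langle x,z\rangle\le2\Phi(x,z)+2\nu$. Adding $U$ proves the claim.

(c) The update leaves $x$ and $z$ unchanged and adds $\frac{\theta}{1-\theta}(z+u)$ to $u$. □

**Remark 2.5.** For $0<\gamma\le1$, let $\mathcal N(\gamma)$ be the set of strictly feasible pairs such that $s+\mu F'(x)\in K^*$ for $\mu=\gamma\langle x,s\rangle/\nu$. For SDO this is the wide neighborhood $\lambda_{\min}(XS)\ge\gamma\operatorname{tr}(XS)/n$. At such a pair, the splitting with $z=-F'(x)$ has
$$\Psi_\omega=\nu(1/\gamma-1)\qquad\text{for every }\omega. \tag{9}$$
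So every point of $\mathcal N(\frac12)$ passes the test $\Psi_\omega\le\nu$ for a suitable $\mu$ and splitting.

Such points can be far from the central path. If half of the eigenvalues of $XS$ equal $1$ and the others equal $3$, then the pair lies in $\mathcal N(\frac12)$, yet $\min_\mu\Phi(X,S/\mu)=n\log(2/\sqrt3)$.

## 3 Complexity Analysis and Iteration Bounds

### 3.1 Technical Lemmas

On a symmetric cone, Hessians at distant points can be compared through eigenvalues. The first lemma provides a substitute for general barriers. Its constant does not depend on $\nu$.

**Lemma 3.1.** *We have*
$$\|k\|_x^2\le2d(1+d),\qquad \|p\|_{*z}^2\le2d(1+d),\qquad F''(x)\preceq144(1+d)^2F''(w).$$

*Proof.* Let $r=\|k\|_x$. By (B3), $d\ge r^2/(1+r)\ge r-1$. Hence $r\le1+d$ and $r^2\le d(1+r)\le2d(1+d)$. The same argument for $F_*$, at the points $z$ and $z-p=-F'(x)$, gives the second inequality.

For the third, put $\sigma=\frac1{2(1+d)}$ and $\bar x=(1-\sigma)x+\sigma w$. Then $\|\bar x-x\|_x\le\frac12$, so $F''(x)\preceq4F''(\bar x)$ by (B2).

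Take $h$ with $\|h\|_w=\frac12$. By (B2), the points $w\pm h$ are interior and
$$F(w+h)+F(w-h)\le2F(w)+\tfrac12 .$$
Convexity gives
$$F(\bar x\pm\sigma h)\le(1-\sigma)F(x)+\sigma F(w\pm h),\qquad F(\bar x)\ge F(x)-\sigma\langle F'(x),k\rangle,$$
and also $F(w)-F(x)+\langle F'(x),k\rangle\le d$. Combining these inequalities,
$$F(\bar x+\sigma h)+F(\bar x-\sigma h)-2F(\bar x)\le2\sigma d+\frac\sigma2\le1 .$$
By (B3), the left-hand side is at least $2(\rho-\log(1+\rho))$, where $\rho=\sigma\|h\|_{\bar x}$. Since $\frac32-\log\frac52>\frac12$, it follows that $\rho\le\frac32$. Therefore
$$\|h\|_x\le2\|h\|_{\bar x}\le6(1+d)=12(1+d)\|h\|_w .\qquad\square$$

**Lemma 3.2.** *Put $H_0=F''(x)/\chi$ and $g=p-H_0k$. The operators*
$$Hh=H_0h+\frac{\langle g,h\rangle}{\langle g,k\rangle}\,g,\qquad Gh=\frac{\langle u,h\rangle}{U}\,u$$
*form an admissible scaling. Here $H=H_0$ if $k=0$, and $G=0$ if $u=0$.*

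*Proof.* If $u\ne0$, then $U>0$ because $x$ is interior, and (5) is immediate. If $k=0$, then $p=0$ and $w=x$, so (4) holds.

Suppose that $k\ne0$, so that $d>0$. Lemma 3.1 gives $\langle H_0k,k\rangle\le d/2$, and hence $\langle g,k\rangle\ge d/2$. Thus $H\succeq H_0$ and $Hk=H_0k+g=p$.

For the upper bound, recall that $F_*''(z)=F''(w)^{-1}$. The Cauchy–Schwarz inequality and Lemma 3.1 give
$$\langle g,h\rangle^2\le2\langle p,h\rangle^2+2\langle H_0k,h\rangle^2\le4d(1+d)\|h\|_w^2+d\langle H_0h,h\rangle .$$
Using the Hessian bound of Lemma 3.1, we conclude that
$$H\preceq3H_0+8(1+d)F''(w)\preceq\Big(\frac{432}{30}+8\Big)(1+d)F''(w)\preceq\chi F''(w).\qquad\square$$

**Lemma 3.3.** *For every admissible scaling, the direction (6)–(7) satisfies*
$$\langle\Delta x,\Delta u\rangle\le\frac U4,\qquad \langle\Delta x,\Delta z\rangle\le\frac{\omega^2d}{4},\qquad \|\Delta x\|_x^2+\|\Delta z\|_{*z}^2\le\chi\delta^2 .$$

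*Proof.* Completing the square in (7) gives
$$\langle\Delta x,\Delta u\rangle=\frac U4-\Big\langle G\Big(\Delta x+\frac x2\Big),\Delta x+\frac x2\Big\rangle\le\frac U4 .$$
The second inequality follows in the same way, with $H$ and $\omega k$ in place of $G$ and $x$.

Since $H\Delta x+\Delta z=-\omega p$ and $\langle p,H^{-1}p\rangle=d$, we have
$$\langle H\Delta x,\Delta x\rangle+\langle H^{-1}\Delta z,\Delta z\rangle=\omega^2d-2\langle\Delta x,\Delta z\rangle. \tag{10}$$
The first two equations of (6) imply $\langle\Delta x,\Delta s\rangle=0$. Hence $-\langle\Delta x,\Delta z\rangle=\langle\Delta x,\Delta u\rangle\le U/4$, and (10) is at most $\delta^2$. Finally, (4) gives $F''(x)\preceq\chi H$ and $F_*''(z)\preceq\chi H^{-1}$. □

### 3.2 Decrease of $\Psi_\omega$ in an Inner Iteration

Let $f(\alpha)$ denote the change of $\Psi_\omega$ after a step of size $\alpha$ along $(\Delta x,\Delta z,\Delta u)$.

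**Lemma 3.4.** *For $0\le\alpha\le\tilde\alpha$, the step produces a strictly feasible pair with a splitting, and*
$$f(\alpha)\le-\tfrac12\alpha\delta^2 .$$

*Proof.* By (8) and Lemma 3.3, each of $\alpha$, $\alpha\|\Delta x\|_x$ and $\alpha\|\Delta z\|_{*z}$ is at most $\frac14$. By (B2), the points $x+\alpha\Delta x$ and $z+\alpha\Delta z$ are interior, and $(1-\alpha)x-\alpha\Delta x\in K$. Consequently, by (5),
$$u+\alpha\Delta u=G\big((1-\alpha)x-\alpha\Delta x\big)\in K^* .$$
The linear constraints are preserved by (6). This proves the first assertion.

From (4), (5) and (7),
$$\langle u,\Delta x\rangle+\langle x,\Delta u\rangle=-U,\qquad \langle p,\Delta x\rangle+\langle k,\Delta z\rangle=-\omega d .$$
The partial gradients of $\Phi$ at $(x,z)$ are $p$ and $k$. Applying (B2) to $F$ and $F_*$, we obtain
$$f(\alpha)\le-\alpha(U+\omega^2d)+\alpha^2\Big[\langle\Delta x,\Delta u\rangle+\omega\big(\langle\Delta x,\Delta z\rangle+\|\Delta x\|_x^2+\|\Delta z\|_{*z}^2\big)\Big].$$
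By Lemma 3.3, the bracket is at most $\omega(\frac14+\chi)\delta^2\le2\omega\chi\delta^2$. Since $\alpha\omega\chi\le\frac14$, the result follows. □

Far from the central path, the factor $\chi$ shortens the step. The next lemma shows that the term $\omega^2d$ in $\delta^2$ compensates for this.

**Lemma 3.5.** *If $\Psi_\omega\ge\omega^2$, then $f(\tilde\alpha)\le-\omega/600$.*

*Proof.* Put $\xi=\delta/\sqrt\chi$. Lemma 3.4 gives
$$-f(\tilde\alpha)\ge\frac{\xi^2}{8(\omega+\xi)}, \tag{11}$$
and the right-hand side increases with $\xi$.

By (3), $\delta^2\ge\Psi_\omega\ge\omega^2$. Also $\delta^2\ge\omega^2d$. Adding these inequalities gives $2\delta^2\ge\omega^2(1+d)$, that is, $\xi^2\ge\omega^2/60$. Substitution in (11) yields
$$-f(\tilde\alpha)\ge\frac{\omega}{480(1+1/\sqrt{60})}\ge\frac{\omega}{600}.\qquad\square$$

### 3.3 Complexity of the Algorithm

From now on, assume $0<\varepsilon\le\nu\mu^0/2$.

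**Theorem 3.6.** *Let $\omega\ge1$, $\tau\ge\omega^2$ and $0<\theta<1$. Suppose that Algorithm 1 starts from a strictly feasible pair with a splitting satisfying $\Psi_\omega\le\tau$. Then it returns a strictly feasible pair with gap at most $\varepsilon$ after at most*
$$\frac{600}{\omega}\left[\tau+\frac{2(\nu+\tau)}{1-\theta}\Big(1+\log\frac{2(\nu+\tau)\mu^0}{\varepsilon}\Big)\right]$$
*inner iterations. In particular, for $\omega=\sqrt\nu$ and $\nu\le\tau=O(\nu)$, their number is*
$$O\Big(\frac{\sqrt\nu}{1-\theta}\log\frac{\nu\mu^0}{\varepsilon}\Big).$$

*Proof.* By Lemma 3.5, every inner iteration decreases the nonnegative quantity $\Psi_\omega$ by at least $\omega/600$. Hence every inner loop terminates.

At the end of each outer iteration, Lemma 2.4(b) gives $\langle x,s\rangle\le2(\nu+\tau)\mu$. Put $L=\log(2(\nu+\tau)\mu^0/\varepsilon)$. The number $N$ of outer iterations is then at most $\lceil L/\theta\rceil$, so $\theta N\le L+1$.

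By Lemma 2.4(b) and (c), each update of $\mu$ increases $\Psi_\omega$ by at most $2\theta(\nu+\tau)/(1-\theta)$. The total decrease in the inner iterations cannot exceed the initial value plus all these increases. It is therefore at most
$$\tau+\frac{2(\nu+\tau)(L+1)}{1-\theta}.$$
Dividing by $\omega/600$ completes the proof. □

For SDO with $\mu^0=1$, the bound is $O(\sqrt n\log\frac n\varepsilon)$, uniformly for $\theta$ bounded away from $1$. Small, intermediate and large updates are all covered.

The threshold in Theorem 3.6 is wide. A narrow threshold can be reached at the same cost by lowering $\omega$ as the iterate approaches the center. The following result is the counterpart of [5, Theorem 3.14], whose bound is of order $q\sqrt{\Psi_0}(\log\Psi_0)^{\frac{q+1}{q}}$ for an initial proximity value $\Psi_0$.

**Theorem 3.7.** *Fix $\mu$, and suppose that a splitting satisfies $\Psi_\omega\le4\omega^2$ for some $\omega\ge1$. Repeat the following stage: perform inner iterations until $\Psi_\omega\le\omega^2$; then stop if $\omega=1$, and otherwise replace $\omega$ by $\max\{1,\omega/2\}$.*

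*The procedure ends with $\Phi(x,s/\mu)\le\Psi_1\le1$ after $O(\omega)$ inner iterations, where $\omega$ is the initial parameter.*

*Proof.* Lowering the parameter from $\omega$ to $\omega'=\max\{1,\omega/2\}$ does not increase the proximity value. The next stage therefore begins with $\Psi_{\omega'}\le\omega^2\le4\omega'^2$.

By Lemma 3.5, a stage with parameter $\omega'$ takes at most $\lceil1800\omega'\rceil\le1801\omega'$ iterations. The parameters of all stages sum to at most $2\omega+1$. The final inequality is Lemma 2.4(a). □

**Corollary 3.8.**

*(a) From any pair in $\mathcal N(\gamma)$, a pair with $\Phi(x,s/\mu)\le1$, for the value of $\mu$ in Remark 2.5, is reached in $O(\sqrt{\nu/\gamma})$ inner iterations.*

*(b) Start with $\Psi_1\le1$. After each update of $\mu$, run the procedure of Theorem 3.7 with initial parameter $\omega=\sqrt{2\nu/(1-\theta)}$. Then a gap of at most $\varepsilon$ is reached in*
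$$O\Big(\frac{\sqrt\nu}{\theta\sqrt{1-\theta}}\log\frac{\nu\mu^0}{\varepsilon}\Big)$$
*inner iterations, and every outer iteration ends with $\Phi(x,s/\mu)\le1$.*

*Proof.* For (a), apply Theorem 3.7 with $\omega=\sqrt{\nu/\gamma}$ and use (9).

For (b), before an update we have $\Psi_\omega\le\omega\Psi_1\le\omega$. Lemma 2.4(b) also gives $\langle x,s\rangle\le4\nu\mu$. By Lemma 2.4(c), after the update
$$\Psi_\omega\le\omega+\frac{4\theta\nu}{1-\theta}\le3\omega^2 .$$
Thus Theorem 3.7 applies. The number of updates is at most $\lceil\theta^{-1}\log(4\nu\mu^0/\varepsilon)\rceil$. □

## 4 Two Extensions

### 4.1 A Step without the Conjugate Barrier

For some cones, evaluating $F_*$ or $F_*'$ is itself an optimization problem. The following step avoids both.

Start from a splitting with $z=-F'(x)$, and maintain a number $\bar\Phi\ge\Phi(x,z)$, initially $0$. Use $\bar\Psi_\omega=U+\omega\bar\Phi$ in place of $\Psi_\omega$ in all tests. In an inner iteration, solve
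$$A\Delta x=0,\qquad A^*\Delta y+\Delta s=0,\qquad F''(x)\Delta x+\Delta s/\mu=-(p+u/\omega), \tag{12}$$
and put $r=\|\Delta x\|_x$.

- If $r>\frac12$, replace $x$ by $x_+=x+\Delta x/(1+r)$, and add $\langle x_+-x,z\rangle+F(x_+)-F(x)$ to $\bar\Phi$.
- If $r\le\frac12$, replace $(y,s)$ by $(y+\Delta y,s+\Delta s)$, and set
$$z_+=-F'(x)-F''(x)\Delta x,\qquad u_+=(1-1/\omega)u,\qquad \bar\Phi_+=r^2 .$$

**Theorem 4.1.** *With this initialization and inner iteration, Theorems 3.6 and 3.7 and Corollary 3.8 hold with $\bar\Psi_\omega$ in place of $\Psi_\omega$. Only $F$, $F'$ and $F''$ are evaluated.*

*Proof.* Suppose that $\bar\Psi_\omega\ge\omega^2$. We show that the step preserves $\bar\Phi\ge\Phi(x,z)$ and decreases $\bar\Psi_\omega$ by at least $\omega/12$.

In the first case, $\bar\Phi$ and $\Phi(x,z)$ change by the same amount. By (12), the derivative of $\Psi_\omega/\omega$ along $\Delta x$ is $\langle p+u/\omega,\Delta x\rangle=-r^2$. By (B2), the point $x_+$ is interior and the decrease is at least
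$$\omega\big(r-\log(1+r)\big)\ge\omega/12 .$$

In the second case, (12) gives $z_++u_+=(s+\Delta s)/\mu$. The vector $z_+$ is at distance $r$ from $-F'(x)$ in the local norm of $F_*$ at $-F'(x)$. Moreover, $\Phi(x,z_+)$ is the remainder of the first-order expansion of $F_*$ at that point. By (B2), $z_+$ is interior and $\Phi(x,z_+)\le r^2$. The decrease of $\bar\Psi_\omega$ is
$$\frac U\omega+\omega\bar\Phi-\omega r^2\ge\frac{\bar\Psi_\omega}{\omega}-\frac\omega4\ge\frac{3\omega}{4}.$$

Finally, $\bar\Psi_\omega\ge\Psi_\omega$, and the two values change equally when $\mu$ is updated. Hence Lemma 2.4 holds for $\bar\Psi_\omega$, and the proofs in Section 3.3 apply. □

### 4.2 Cartesian $P_*(\kappa)$ Complementarity Problems

Derbal and Kebbiche [5] suggest an extension to Cartesian $P_*(\kappa)$ problems over symmetric cones. Our analysis covers these problems without any symmetry assumption.

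Let $K=K_1\times\dots\times K_J$ and $F=F_1+\dots+F_J$, where each $K_j$ is regular and each $F_j$ is a logarithmically homogeneous self-concordant barrier. Let $\kappa\ge0$, and let $M$ be a linear operator such that
$$\langle h,Mh\rangle\ge-4\kappa\sum_{j=1}^J\max\{0,\langle h_j,(Mh)_j\rangle\}\qquad\text{for all }h. \tag{13}$$
We seek $x\in K$ with $s=Mx+c\in K^*$ and $\langle x,s\rangle\le\varepsilon$.

Modify Algorithm 1 in three places. Replace the first two equations of (6) by $\Delta s=M\Delta x$. Construct $H$ and $G$ block by block using Lemma 3.2. Replace $\chi$ by $(1+2\kappa)\chi$ in (8).

**Theorem 4.2.** *Assume (13) and the parameter and starting conditions of Theorem 3.6. The number of inner iterations of the modified algorithm is at most $1+2\kappa$ times the bound in that theorem. For $\omega=\sqrt\nu$ and $\nu\le\tau=O(\nu)$, it is*
$$O\Big(\frac{(1+\kappa)\sqrt\nu}{1-\theta}\log\frac{\nu\mu^0}{\varepsilon}\Big).$$

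*Proof.* Let $d_j$ and $U_j$ be the contributions of block $j$ to $d$ and $U$. Since $0\le d_j\le d$, the block scaling is admissible.

If $Mh=-\mu(H+G)h$, then every $\langle h_j,(Mh)_j\rangle$ is nonpositive. Condition (13) then gives $\langle h,Mh\rangle\ge0$, and so $h=0$. The direction is therefore well defined.

Completing the squares within each block, as in Lemma 3.3, gives
$$\langle\Delta x_j,\Delta s_j\rangle/\mu\le(U_j+\omega^2d_j)/4 .$$
By (13), $\langle\Delta x,\Delta s\rangle/\mu\ge-\kappa\delta^2$. Thus $-\langle\Delta x,\Delta z\rangle\le U/4+\kappa\delta^2$, and (10) is at most $(1+2\kappa)\delta^2$.

Lemmas 3.3 and 3.4 now hold with $(1+2\kappa)\chi$ in place of $\chi$. In (11) we obtain $\xi^2\ge\omega^2/(60(1+2\kappa))$, so each inner iteration decreases $\Psi_\omega$ by at least $\omega/(600(1+2\kappa))$. The counting argument of Theorem 3.6 is unchanged. □

## 5 Concluding Remarks

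Writing the proximity function of the kernel (1) in terms of a splitting removes the need for eigenvalues and for the NT scaling. From a suitably centered feasible start, the resulting large-update method has the small-update complexity $O(\sqrt\nu\log\frac{\nu\mu^0}{\varepsilon})$ on every regular cone with a logarithmically homogeneous self-concordant barrier. The method works in a neighborhood containing $\mathcal N(\frac12)$ and permits line search.

The results are theoretical. The constants have not been optimized, and we report no numerical experiments. It would be useful to compare choices of $H$ and $G$ on products of exponential and power cones. It also remains to determine which other kernel functions, including that of [5], have a comparable description on nonsymmetric cones.
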